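# Sensor Localization Under an Unknown Point-Wise Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—Received signal strength gives the link lengths of a sensor network only up to an unknown common factor and an unknown common power. We ask which networks can nevertheless be localized, and we answer the question in every dimension. Consider $n\ge d+2$ sensors in $\mathbb R^d$, with $d$ known, joined by $m$ links. Exact readings determine the power, and the positions up to similarity, for almost every placement if and only if the graph is $K_{d+2}$, or is generically globally rigid with $m\ge dn-\binom{d+1}{2}+2$. Hence the unknown power costs at most one link. For $d\ge2$ and known $n$, the second condition is necessary and sufficient even when the graph is unknown and the readings form an unordered list. Sufficiency rests on a general argument for polynomial models, which also applies to the completion of matrices of rank at least two.**

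***Index Terms*—Global rigidity, matrix completion, path-loss exponent, point-wise operator.**

## I. Introduction

A low-rank matrix usually acquires full rank when its entries are raised to a real power. Amini, Karbasi and Marvasti [1] proposed to undo such a distortion from the data matrix $\mathbf B$ alone, by locating the roots of $\det(\mathbf B^{\odot x})$. Their main example of an unknown power is the path-loss exponent of a radio channel.

A determinant requires a complete block of data, whereas a sensor hears only some of the other sensors. This raises a question that precedes any algorithm: *which sets of measurements determine both the point-wise power and the object behind it?* We consider two instances.

### A. Sensor Localization

Sensors at unknown points $p_1,\dots,p_n\in\mathbb R^d$ record

$$b_{ij}=c\,\|p_i-p_j\|^{-\alpha}$$

on the edges of a graph $G$, where $c,\alpha>0$ are unknown. When $\alpha$ is known, the networks that can be localized for almost every placement are the generically globally rigid ones. For $n\ge d+2$ they have at least $dn-\binom{d+1}{2}+1$ edges.

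We show that an unknown $\alpha$ disqualifies exactly those that attain this minimum, except for $K_{d+2}$ (Theorem 2). Each disqualified graph has a nonempty open set of placements with a false exponent. In the plane, for example, $K_{3,4}$ and all wheels on at least five vertices are disqualified. The graph $K_{3,5}$ is not, although it contains no triangle. Theorem 3 gives the corresponding characterization for unlabeled readings when $d\ge2$.

### B. Matrix Completion

Suppose that some positive entries of a matrix of known rank $k\ge2$ are observed through an unknown positive power. Suppose also that the pattern would allow unique completion without the distortion. We show that two observations beyond the number of degrees of freedom then determine both the power and the matrix, for almost every matrix (Corollary 1).

### C. Related Work

The connection between localization and global rigidity is developed in [2]. Generic global rigidity was characterized by Connelly [3] and Gortler, Healy and Thurston [4], and combinatorially in the plane by Jackson and Jordán [5]. Gortler, Theran and Thurston [6] proved that for $d\ge2$ the lengths need not be labeled. All these results take the true lengths as input.

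The closest work on an unknown exponent that we know is by Mao, Anderson and Fidan [7]. They estimate it from power readings through the Cayley–Menger constraint on mutually connected planar quadruples. Uniqueness for such complete graphs follows from a theorem of Schoenberg [8]. We are not aware of an earlier characterization for general graphs.

Our main tool for sufficiency is Ax's theorem [9]. Its use for powers follows ideas of Zilber [10] and of Bays, Kirby and Wilkie [11]. For necessity we adapt the orthogonal representations of Lovász, Saks and Schrijver [12]. Alfakih [13] and Connelly, Gortler and Theran [14] used these to construct positive semidefinite stresses, and we need indefinite ones. Unique completion without distortion is studied in [15].

Section II states the problem, and Section III contains the results and their proofs. Section IV works out an ambiguous network, and Section V concludes.

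## II. Notations and Statement of the Problem

### A. Notations

As in [1], $\odot$ marks element-wise products and powers. Logarithms and exponentials of vectors are also element-wise. "Almost every" refers to Lebesgue measure. A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

A *model* is a real polynomial map $\Phi:\mathbb R^N\to\mathbb R^m$ with two properties:

- The set $\mathcal U$ on which all coordinates $\Phi_e$ are positive is nonempty.
- Each $\Phi_e$ has a *private factor*, that is, an irreducible factor over $\mathbb C$ that divides no other coordinate. We write $\nu_e$ for its multiplicity.

The Zariski closure $V$ of $\Phi(\mathbb C^N)$ is irreducible, and its dimension $\rho$ is the generic rank of the Jacobian of $\Phi$. We call $s=m-\rho$ the *redundancy*. The exponents consistent with $u\in\mathcal U$ form the set

$$X(u)=\{x>0:\ \Phi(u)^{\odot x}\in\Phi(\mathcal U)\}. \tag{1}$$

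Let $G$ be a simple graph with $n\ge d+2$ vertices and edge set $E$, where $|E|=m$. The squared lengths $\ell_{ij}(\mathbf p)=\|p_i-p_j\|^2$, $ij\in E$, form a model $\ell=\ell_G$ with variety $V_G$. Indeed, each irreducible factor of $\ell_{ij}$ involves both $p_i$ and $p_j$, so it is private. For $d\ge2$ we have $\nu_e=1$.

A *stress* of $\mathbf p$ is a vector $\omega$ that annihilates the image of the Jacobian of $\ell$ at $\mathbf p$. Its matrix is

$$\Omega=\sum_{ij\in E}\omega_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T. \tag{2}$$

Let $\mathcal L$ be the space of real symmetric $n\times n$ matrices whose off-diagonal entries vanish outside $E$. The stress matrices of $\mathbf p$ are exactly the members of $\mathcal L$ that annihilate the all-ones vector and the $d$ coordinate vectors of $\mathbf p$. In particular, invertible linear maps of $\mathbb R^d$ preserve stresses.

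We call $G$ *globally rigid* if, for generic $\mathbf p$, the equality $\ell(\mathbf q)=\ell(\mathbf p)$ forces $\mathbf q$ to be congruent to $\mathbf p$.

**Problem Statement:** If placements $\mathbf p,\mathbf q$ give the same readings with exponents $\alpha,\beta$, then after rescaling $\mathbf q$,

$$\ell(\mathbf q)=\ell(\mathbf p)^{\odot x},\qquad x=\alpha/\beta. \tag{3}$$

We call $G$ *self-calibrating* in $\mathbb R^d$ if, for almost every $\mathbf p$, each solution of (3) with $x>0$ has $x=1$ and $\mathbf q$ congruent to $\mathbf p$. The competitor $\mathbf q$ need not be generic. The goal is to find all self-calibrating graphs.

### B. Known Results

**(F1)** [9] Let $f_1,\dots,f_t$ be analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_t,e^{f_1},\dots,e^{f_t})$ has transcendence degree over $\mathbb C$ at least $t$ plus the generic rank of the Jacobian of $(f_1,\dots,f_t)$.

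**(F2)** [16], [17] We always have $\dim V_G\le dn-\binom{d+1}{2}$. If $G$ is globally rigid, then equality holds, it still holds after deleting any one edge, and $G$ is $(d+1)$-connected.

**(F3)** [4] If $G$ is globally rigid, every generic $\mathbf p$ has a stress matrix of rank $n-d-1$. Otherwise, every generic $\mathbf p$ shares its edge lengths with a noncongruent placement.

**(F4)** [8] If the $p_i$ are distinct and $0<x<1$, then $\sum_{i,j}c_ic_j\|p_i-p_j\|^{2x}<0$ for every nonzero real $c$ with $\sum_i c_i=0$.

**(F5)** [6, Theorem 1.5 and Remark 1.8] Let $d\ge2$ and let $\mathbf p$ be generic. Then $G$ is globally rigid if and only if the following holds. Whenever $H$ is a graph with $n$ vertices and $m$ ordered edges and $\ell_H(\mathbf q)=\ell_G(\mathbf p)$, some relabeling of the vertices makes $H=G$, edge order included, and makes $\mathbf q$ congruent to $\mathbf p$.

## III. Main Results

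### A. Two Redundant Measurements Determine the Power

A false exponent may depend on the data. The first lemma excludes such a dependence when there are at least two constraints.

**Lemma 1:** Let $\Phi$ be a model and let $W\subset\mathbb C^m$ be an algebraic set with $\dim W\le m-2$. Consider the points $u\in\mathcal U$ such that $\Phi(u)^{\odot x}\in W$ for some positive $x\ne1$. If they do not form a null set, then a single such $x$ works for all $u$ in some ball.

*Proof:* The admissible pairs $(u,x)$ form a real analytic subset of $\mathcal U\times((0,\infty)\setminus\{1\})$, hence a countable union of analytic manifolds. By Sard's theorem, the projection of one of these manifolds to $\mathcal U$ is a submersion somewhere. This gives an analytic function $x(u)$ on a ball, with positive values different from $1$, such that $\Phi(u)^{\odot x(u)}\in W$. Suppose that it is not constant.

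Put $y=\ln\Phi$. The private factors make $y_1,\dots,y_m$ linearly independent over $\mathbb Q$ modulo constants. The field $\mathbb C(e^y)$ has transcendence degree $\rho$, while (F1) gives at least $m+\rho$ for $\mathbb C(y,e^y)$. Thus the $y_e$ are algebraically independent over $\mathbb C$.

Let $\kappa$ be the dimension of the space of pairs $(a,b)\in\mathbb Q^{2m}$ for which $a\cdot y+x\,b\cdot y$ equals a constant $c$. A nonzero pair has $b\ne0$ and gives

$$x=\frac{c-a\cdot y}{b\cdot y}.$$

Since $x$ is not constant, this fraction is in lowest terms in the polynomial ring $\mathbb C[y]$. It therefore determines $(a,b)$ up to a scalar. Hence $\kappa\le1$, and in both cases $\mathbb C(y,xy)$ has transcendence degree at most $m+1-\kappa$.

Among the functions $y_e$ and $xy_e$, choose $2m-\kappa$ that are independent modulo constants and include all the $y_e$. Their Jacobian has rank at least $\rho$. Since $e^y\in V$ and $e^{xy}\in W$, (F1) yields

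$$2m-\kappa+\rho\le(m+1-\kappa)+\rho+\dim W. \tag{4}$$

This says that $\dim W\ge m-1$, a contradiction. ■

To treat constant exponents, let $V^\circ$ be the set of smooth points of $V$ with no zero coordinate. It is a connected complex manifold. For varieties $V,W\subset\mathbb C^m$ of two models with the same dimension $\rho$, write $V\xrightarrow{x}W$ if some map

$$w\mapsto(\zeta_1w_1^x,\dots,\zeta_mw_m^x) \tag{5}$$

sends a nonempty open subset of $V^\circ$ into $W$. Here the $\zeta_e$ are nonzero constants and the powers are holomorphic branches.

For such varieties, the conclusion of Lemma 1 implies $V\xrightarrow{x}W$. Indeed, the ball contains a point that maps into $V^\circ$ and where the Jacobian has rank $\rho$. The equations of $W$ continue to hold on a complex neighborhood of that point.

**Lemma 2:** Suppose that $V\xrightarrow{x}W$ with $x>0$.

1. We have $W\xrightarrow{1/x}V$. If also $W\xrightarrow{x'}W'$, then $V\xrightarrow{xx'}W'$.
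2. For each $e$, the variety $W$ is invariant under multiplication of the $e$th coordinate by $\exp(2\pi\mathrm i\nu_ex)$, where $\nu_e$ refers to the model of $V$.

*Proof:* By analytic continuation, a map (5) into $W$ exists near every point of $V^\circ$. It is locally biholomorphic on $\mathbb C^m$, so its image is a $\rho$-dimensional submanifold of $W$ and contains an open subset of $W^\circ$. Local inverses and composites of such maps again have the form (5). This proves the first part.

For the second part, choose $u_0\in\mathbb C^N$ with $\Phi(u_0)\in V^\circ$ and Jacobian rank $\rho$. The germ $\zeta\odot\Phi^{\odot x}$ at $u_0$ has Zariski dense image in $W$. Take a smooth zero of the private factor of $\Phi_e$ at which no other irreducible factor of $\prod_f\Phi_f$ vanishes. Near this zero, take a small circle around the zero set. Join the circle to $u_0$ within the connected set $\{\prod_f\Phi_f\ne0\}$.

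Continuation along the resulting loop multiplies the $e$th coordinate of the germ by $\exp(2\pi\mathrm i\nu_ex)$ and fixes the other coordinates. The equations of $W$ remain valid along the way, so the invariance follows by density. ■

**Theorem 1:** For every model and almost every $u\in\mathcal U$, the set $X(u)$ contains an interval if $s=0$, is finite if $s=1$, and equals $\{1\}$ if $s\ge2$.

*Proof:* If $s=0$, then $\Phi$ is a submersion at almost every $u$, so $X(u)$ contains a neighborhood of $1$.

If $s=1$, let $F=\sum_\mu c_\mu w^\mu$ be a nonzero real polynomial vanishing on $V$. The polynomials $\Phi^\mu$ are distinct, so their values are distinct at almost every $u$. The exponential sum $\sum_\mu c_\mu(\Phi(u)^\mu)^x$ then has finitely many real zeros, and they include $X(u)$.

Let $s\ge2$ and suppose that the claim fails. Lemmas 1 and 2 give $V\xrightarrow{x}V$ for some $x\in(0,1)$, and then $V\xrightarrow{x^j}V$ for all $j\ge1$. Thus each coordinate of $V$ can be multiplied by the infinitely many scalars $\exp(2\pi\mathrm i\nu_ex^j)$. Since $V$ is algebraic, each coordinate can be multiplied by any scalar. Starting from a point of $V^\circ$, we obtain $V=\mathbb C^m$, a contradiction. ■

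**Corollary 1:** Let $2\le k\le\min(n_1,n_2)$. Suppose that the entries in a set $E$ of positions determine almost every real $n_1\times n_2$ matrix $\mathbf A=\mathbf U\mathbf V^T$ of rank $k$ among matrices of rank at most $k$. Suppose also that $|E|\ge k(n_1+n_2-k)+2$. Then, among such matrices that are positive on $E$, almost every $\mathbf A$ is determined, together with $\alpha>0$, by the values $a_{ij}^{\alpha}$, $(i,j)\in E$.

*Proof:* The entries of $\mathbf U\mathbf V^T$ are pairwise nonproportional quadratic forms of rank $2k\ge4$, hence irreducible. Those in $E$ form a model with $\rho\le k(n_1+n_2-k)$, so $s\ge2$. Theorem 1 determines $\alpha$, and then the hypothesis on $E$ determines $\mathbf A$. ■

*Remark 1:* Redundancy alone is not enough. Positive matrices of rank one satisfy many equations, yet all their point-wise powers have rank one. Their entries $u_iv_j$ have no private factors.

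### B. Networks With One Redundant Link

In Lemmas 3–5 we assume that **$d\ge2$, $n\ge d+3$, $G$ is globally rigid and $s=1$**. By (F2), the stress of a generic placement has no zero entry.

The possible vectors $\ln\ell$ now form a hypersurface, and a false exponent is a second intersection of this hypersurface with a ray from the origin. The ray is tangent to it where

$$\phi=\sum_{e\in E}\omega_e\,\lambda(\ell_e),\qquad \lambda(t)=t\ln t,\quad\lambda(0)=0, \tag{6}$$

vanishes. We show that $\phi$ changes sign, and then that this forces second intersections.

Number the vertices so that $12\in E$. Call a subspace $K\subset\mathbb R^n$ of dimension $d+1$ *regular* if no nonzero vector of $K$ has $d+1$ zero entries and $\dim\{\Omega\in\mathcal L:\Omega K=0\}\le1$. Both conditions are Zariski open.

**Lemma 3:** Some $\Omega\in\mathcal L$ has a regular kernel and satisfies $\Omega_{11}\Omega_{22}<\Omega_{12}^2$.

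*Proof:* Put $r=n-d-1\ge2$. By (F3), a generic placement has a stress matrix $Z_0J_0Z_0^T$, where $Z_0$ is $n\times r$ of rank $r$ and $J_0$ is symmetric and invertible. Its kernel is spanned by the all-ones vector and the coordinate vectors, and is regular. Any $r$ rows of $Z_0$ are independent, since a dependence would be a kernel vector with $d+1$ zeros.

Let $J$ be a real symmetric $r\times r$ matrix and let $w_1,\dots,w_n\in\mathbb R^r$. Following the sequential construction of [12], define

$$z_i=w_i-M_i(M_i^TM_i)^{-1}M_i^Tw_i, \tag{7}$$

where the columns of $M_i$ are the vectors $Jz_j$ with $j<i$ and $ij\notin E$. If there are no such vectors, put $z_i=w_i$. Wherever (7) is defined, $\Omega=[z_i^TJz_j]$ belongs to $\mathcal L$.

Every vertex has degree at least $d+1$, so $M_i$ has at most $r-1$ columns. If $J=J_0$ and the $w_i$ are the rows of $Z_0$, induction shows that all the inverses exist and that $z_i=w_i$. Consequently, the rational function $\Omega(J,w)$ is defined, has rank $r$ and has a regular kernel on a nonempty Zariski open set of parameters. This set is dense.

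Since $z_1=w_1$, $z_2=w_2$ and $r\ge2$, the required inequality holds on a nonempty open set of parameters with $J$ indefinite. The two sets meet. ■

**Lemma 4:** There are a placement $\mathbf p^0$, whose stresses are the multiples of one vector $\omega\ne0$, and matrices $A_+,A_-$ of positive determinant, such that

$$\pm\sum_e\omega_e\,\lambda\big(\ell_e(A_\pm\mathbf p^0)\big)>0. \tag{8}$$

*Proof:* We send sensors 1 and 2 far away by a projective transformation. Take $\Omega$ from Lemma 3 and let $K=\ker\Omega$. Any $d+1\ge3$ coordinates of a vector in $K$ can be prescribed. Hence there are $h^0\in K$ vanishing exactly at positions 1 and 2, and $h^1\in K$ with $h^1_1=h^1_2=1$. For small $\varepsilon>0$, the vector $h=h^0+\varepsilon h^1$ has no zero entry.

Fix $g\in K$ with $g_1$, $g_2$ and $g_1-g_2$ nonzero, and put

$$\omega_{ij}=-h_ih_j\Omega_{ij},\qquad t_i=g_i/h_i,\qquad L=\ln\varepsilon^{-2}.$$

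We estimate $\psi=\sum_{ij\in E}\omega_{ij}\lambda((t_i-t_j)^2)$ as $\varepsilon\to0$. The edges that avoid vertices 1 and 2 contribute $O(1)$. The edge $12$ contributes $-\Omega_{12}(g_1-g_2)^2L+O(1)$.

For $j\ge3$ we have

$$\omega_{1j}(t_1-t_j)^2=O(1/\varepsilon),\qquad \ln(t_1-t_j)^2=L+\ln g_1^2+O(\varepsilon).$$

These edges therefore contribute $S_1(L+\ln g_1^2)+O(1)$, where $S_1=\sum_{j\ge3}\omega_{1j}(t_1-t_j)^2$. From $\Omega h=\Omega g=0$ we get

$$\sum_{j\ge3}\omega_{1j}=\varepsilon^2(\Omega_{11}+\Omega_{12}),\qquad \sum_{j\ge3}\omega_{1j}t_j=\varepsilon(\Omega_{11}g_1+\Omega_{12}g_2).$$

Since $t_1=g_1/\varepsilon$, expanding the square gives

$$S_1=-\Omega_{11}g_1^2+\Omega_{12}(g_1^2-2g_1g_2)+O(\varepsilon).$$

Vertex 2 is treated in the same way. Adding the contributions, we find

$$\psi=-\big(\Omega_{11}g_1^2+2\Omega_{12}g_1g_2+\Omega_{22}g_2^2\big)L+O(1). \tag{9}$$

The quadratic form in (9) is indefinite. We can thus fix $g^+,g^-\in K$ and one small $\varepsilon$ for which $\psi$ is positive at $g^+$ and negative at $g^-$.

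Extend $h$ to a basis $h,f^1,\dots,f^d$ of $K$, and set $p^0_i=(f^1_i,\dots,f^d_i)/h_i$. With $D=\operatorname{diag}(h)$, the stress matrices of $\mathbf p^0$ are the members of $\mathcal L$ that annihilate $D^{-1}K$. By regularity they are the multiples of $D\Omega D$, whose stress is $\omega$.

Finally, $g_i^\pm/h_i$ is an affine function of $p_i^0$, with some linear part $\xi_\pm$. So (8) holds for the singular matrix whose first row is $\xi_\pm$ and whose other rows vanish. By continuity it also holds for a nearby matrix of positive determinant. ■

A sign change does not yet suffice, because it might occur only along rays that lie entirely in the hypersurface. The next proof excludes this.

**Lemma 5:** We have $X(\mathbf p)\ne\{1\}$ on a nonempty open set of placements.

*Proof:*

*Step 1: The rays in the hypersurface.* Write $V_G=\{F=0\}$ with $F=\sum_\mu c_\mu w^\mu$, and let

$$\mathcal N=\{y\in\mathbb R^m:\ F(e^{xy})=0\text{ for all real }x\}.$$

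Group the multi-indices $\mu$ by the value of $\mu\cdot y$. Then $y\in\mathcal N$ exactly when the coefficients in each group sum to zero. Hence $\mathcal N$ is a finite union of linear subspaces $P$ defined over $\mathbb Q$, one for each partition with zero group sums.

Each $P$ has dimension at most $m-2$. Otherwise $P$ would contain a hyperplane $a\cdot y=0$ with $a$ integral. The exponential of this hyperplane would be Zariski dense in the irreducible hypersurface $V_G$. This would give $\prod_e\ell_e^{a_e}\equiv1$, contrary to the existence of private factors.

*Step 2: A rank estimate.* Let $\mathbf p$ be generic, with stress $\omega$ and edge vectors $v_{ij}=p_i-p_j$. For symmetric $d\times d$ matrices $Q$ put

$$T_{\mathbf p}(Q)=(\omega_e\,v_e^TQv_e)_{e\in E}.$$

We claim that $T_{\mathbf p}^{-1}(\Pi)$ has codimension at least two for every two-dimensional subspace $\Pi\subset\mathbb R^m$ defined over $\mathbb Q$.

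Take $d+1$ edges at one vertex. After a linear change of coordinates, their vectors are the standard basis and a vector without zero entries. The corresponding matrices $v_ev_e^T$ are independent, so $\operatorname{rank}T_{\mathbf p}\ge d+1$. This proves the claim for $d\ge3$.

For $d=2$, the claim can fail only if $\Pi$ lies in the image of $T_{\mathbf p}$. In that case a rational basis of $\Pi$ has the form $a=T_{\mathbf p}(Q_1)$, $b=T_{\mathbf p}(Q_2)$, with $Q_1,Q_2$ independent. If $(a_e,b_e)\ne(0,0)$, then $v_e$ is a zero of the nonzero form $b_eQ_1-a_eQ_2$. Otherwise it is a zero of $Q_1$. Up to a common scalar, the pair $(Q_1,Q_2)$ has five parameters. So the slopes of the edges generate a field of transcendence degree at most five over $\mathbb Q$.

On the other hand, the gradient of the slope of $e$ is a nonzero multiple of the gradient of $\ell_e$, rotated by a right angle at each vertex. The slopes therefore have Jacobian rank, and hence transcendence degree, $2n-3\ge7$. This contradiction proves the claim.

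*Step 3: The rays do not separate.* Near the placement $\mathbf p^0$ of Lemma 4, the Jacobian of $\ell$ has rank $m-1$, and Cramer's rule extends $\omega$ to a rational function $\omega(\mathbf p)$. Choose a generic placement close to $\mathbf p^0$ and a small ball $\mathcal O$ around it. We may assume that the following open conditions hold throughout $\mathcal O$:

- All lengths are positive and the Jacobian has rank $m-1$.
- The inequalities (8) hold.
- The estimate of Step 2 holds for the finitely many planes $P^\perp$ with $\dim P=m-2$.

On the connected manifold $\mathcal M=\{A:\det A>0\}\times\mathcal O$, define

$$y(A,\mathbf p)=\ln\ell(A\mathbf p),\qquad \eta(A,\mathbf p)=\omega(\mathbf p)\odot\ell(A\mathbf p)=T_{\mathbf p}(A^TA).$$

The differential of $y$ has image $\eta^\perp$. The function $\phi=\eta\cdot y$ is analytic and takes both signs.

The set $\mathcal B=y^{-1}(\mathcal N)$ is closed in $\mathcal M$. It is semialgebraic, since each $P$ is rational. We claim that it has codimension at least two.

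If not, some smooth hypersurface of $\mathcal M$ is mapped into a single $P$. The restriction of $y$ to it has rank at least $m-2$. Hence $\dim P=m-2$ and $\eta\in P^\perp$ along the hypersurface. But $A\mapsto A^TA$ is a submersion, so by Step 2 the condition $\eta\in P^\perp$ has codimension at least two for each fixed $\mathbf p\in\mathcal O$. It cannot hold on a hypersurface. This proves the claim, and it follows that $\mathcal M\setminus\mathcal B$ is connected and dense.

*Step 4: The second exponent.* The closures of the nonempty open sets $\{\phi>0\}$ and $\{\phi<0\}$ cover $\mathcal M$. By Step 3 they meet at some point $z_0\notin\mathcal B$.

By the constant rank theorem, $y$ maps a neighborhood of $z_0$ onto an analytic hypersurface $\{\Psi=0\}$ in an open subset of $\mathbb R^m$. We choose $\Psi$ so that $\nabla\Psi(y(z))$ is a positive multiple of $\eta(z)$. The function

$$\Theta(z,x)=\frac{\Psi(x\,y(z))}{x-1} \tag{10}$$

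extends analytically to a product neighborhood of $(z_0,1)$. The value $\Theta(z,1)=\nabla\Psi\cdot y(z)$ has the sign of $\phi(z)$.

Since $z_0\notin\mathcal B$, the function $\Theta(z_0,\cdot)$ is not identically zero. Fix $x_1\ne1$ near $1$ with $\Theta(z_0,x_1)\ne0$. The sign of $\Theta(z,x_1)$ is constant for $z$ near $z_0$. On a nonempty open set of these $z$, the value $\Theta(z,1)$ has the opposite sign.

For each such $z=(A,\mathbf p)$, the function $\Theta(z,\cdot)$ has a zero $x$ strictly between $1$ and $x_1$. Then $x\,y(z)$ lies in the image of $y$, so $x\in X(A\mathbf p)$. The map $(A,\mathbf p)\mapsto A\mathbf p$ is open, which completes the proof. ■

### C. The Self-Calibrating Networks

**Theorem 2:** Let $d\ge1$. A graph $G$ with $n\ge d+2$ vertices and $m$ edges is self-calibrating in $\mathbb R^d$ if and only if $G=K_{d+2}$, or $G$ is globally rigid in $\mathbb R^d$ and

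$$m\ge dn-\binom{d+1}{2}+2. \tag{11}$$

*Proof:* If $G$ is globally rigid and (11) holds, then $s\ge2$. For almost every $\mathbf p$, Theorem 1 forces $x=1$ in (3), and global rigidity gives congruence.

Let $G=K_{d+2}$ and let the $p_i$ be distinct. The $d+2$ points $q_i$ have an affine dependence $c$, and $\sum_{i,j}c_ic_j\|q_i-q_j\|^2=0$. By (F4), this excludes $x<1$ in (3). Exchanging $\mathbf p$ and $\mathbf q$ excludes $x>1$. So $x=1$, and all distances agree.

Conversely, a self-calibrating graph is globally rigid by (F3), and so $s\ge1$ by (F2). If $s\ge2$, then (11) holds. If $s=1$ and $n=d+2$, then $G$ is complete. It remains to exclude $s=1$ with $n\ge d+3$, and Lemma 5 does this for $d\ge2$.

For $d=1$, such a graph is 2-connected with $m=n\ge4$, so it is a cycle $1,2,\dots,n$. Consider the open set of placements with distinct edge lengths $\delta_e$ and

$$p_1<p_2<\dots<p_{n-1},\qquad p_1<p_n<p_{n-1}.$$

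The two paths from vertex $1$ to vertex $n-1$ have the same total length, and each has at least two edges. Thus, for the longest edge $f$, the quantity $\delta_f^x-\sum_{e\ne f}\delta_e^x$ is negative at $x=1$. It is positive for large $x$. At a zero $x>1$, the lengths $\delta_e^x$ are realized on the line by placing the other edges end to end along $f$. ■

*Remark 2:* Adding any one link to a globally rigid network on $n\ge d+2$ sensors makes it self-calibrating.

In the plane, a graph with $n\ge4$ is globally rigid exactly when it is 3-connected and remains rigid after the deletion of any edge [3], [5]. Hence the self-calibrating networks in the plane are $K_4$ and the graphs with these two properties and at least $2n-1$ edges.

### D. Unlabeled Readings

Now suppose that we know only $n$, $d$ and the unordered list of readings. A competing explanation consists of a graph $H$ with $n$ vertices and $m$ ordered edges, a placement $\mathbf q$ in $\mathbb R^d$, and an exponent $x>0$, such that

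$$\ell_H(\mathbf q)=\ell_G(\mathbf p)^{\odot x}. \tag{12}$$

We call the explanation *correct* if $x=1$ and a relabeling of the vertices makes $H=G$ and $\mathbf q$ congruent to $\mathbf p$, as in (F5).

**Theorem 3:** Let $d\ge2$ and $n\ge d+2$. For almost every $\mathbf p$ all solutions of (12) are correct if and only if $G$ is globally rigid in $\mathbb R^d$ and satisfies (11).

*Proof:* Assume the two conditions. By (F5), it suffices to show that $x=1$ for almost every $\mathbf p$. There are finitely many $H$, and (F2) gives $\dim V_H\le\dim V_G\le m-2$ for each of them.

If the claim fails for some $H$, Lemma 1 gives a constant $x\ne1$ with $\ell_G^{\odot x}\in V_H$ on a ball. The power map is locally invertible, so the two dimensions are equal and $V_G\xrightarrow{x}V_H$. One of $x$ and $1/x$ lies in $(0,1)$, and all $\nu_e$ equal $1$. By Lemma 2, there is a graph $\Gamma\in\{G,H\}$ such that $V_\Gamma$ is invariant under multiplication of any single coordinate by some $\tau\notin\{0,1\}$. We show that this is impossible.

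Consider the pairs $(w,\omega)$ in which $w$ is a smooth point of $V_\Gamma$ and $\omega\in\mathbb C^m$ annihilates the tangent space at $w$. They form an irreducible variety. Let $r\ge1$ be the largest rank of the matrix (2), formed for $\Gamma$, over all such pairs. This rank is attained on a dense Zariski open set. It is therefore attained at a pair with $w=\ell_\Gamma(\mathbf p')$, where $\mathbf p'$ is a complex placement and $w$ has no zero coordinate. For this pair, $\Omega$ annihilates the coordinate vectors of $\mathbf p'$.

Choose an edge $ij$ with $\omega_{ij}\ne0$ and put $b=\mathbf e_i-\mathbf e_j$. By the invariance, multiplying $w_{ij}$ by $\tau$ and dividing $\omega_{ij}$ by $\tau$ gives another such pair. Its matrix is

$$\Omega+(\tau^{-1}-1)\,\omega_{ij}\,bb^T. \tag{13}$$

Since $p'_i\ne p'_j$, the vector $b$ does not annihilate $\ker\Omega$. It lies in neither the column space nor the row space of the symmetric matrix $\Omega$. Thus (13) has rank $r+1$, a contradiction.

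Conversely, global rigidity is necessary by (F5). If $s=1$ and $n\ge d+3$, Lemma 5 gives incorrect solutions with $H=G$ on an open set.

The remaining case is $G=K_{d+2}$. Let $\mathbf p$ be generic. Since $n\ge4$, there is an edge ordering $H$ of the complete graph that does not arise from $G$ by relabeling vertices. Assign the squared lengths $\ell_G(\mathbf p)^{\odot x}$ to the edges of $H$, and form the associated Gram matrix of order $d+1$ based at one vertex.

At $x=0$ this matrix is positive definite, since it describes a regular simplex. For large $x$ it is not positive semidefinite, since a triangle inequality fails at the longest edge. At some $x>0$ it is therefore positive semidefinite and singular. This gives a solution of (12) in $\mathbb R^d$, and (F5) shows that $x\ne1$. ■

## IV. A Numerical Example

The smallest disqualified network in the plane is the wheel with a hub and four rim sensors. It is globally rigid and has $8=2n-2$ links. Place the hub at the origin and the rim sensors on the unit circle, in either of two ways.

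| | Rim angles | Rim links 12, 23, 34 | Rim link 41 and spokes |
|---|---|---|---|
| $\mathbf p$ | $0^\circ,100^\circ,200^\circ,300^\circ$ | $2\sin50^\circ\approx1.532$ | $1$ |
| $\mathbf q$ | $0^\circ,140^\circ,280^\circ,60^\circ$ | $2\sin70^\circ\approx1.879$ | $1$ |

Equation (3) holds exactly with

$$x=\frac{\ln(2\sin70^\circ)}{\ln(2\sin50^\circ)}\approx1.479.$$

Thus $\mathbf p$ with $\alpha=4$ and $\mathbf q$ with $\beta=4/x\approx2.705$ produce identical readings. Both exponents lie in the physical range $[2,6]$ quoted in [1].

The ambiguity does not depend on the symmetry of the example. Let $\theta_1,\dots,\theta_4$ be the hub angles of the four triangles whose sides are the $x$th powers of the true lengths. The second layout closes up when

$$\theta_1+\theta_2+\theta_3-\theta_4=360^\circ.$$

At the values above, the left side has positive derivative in $x$. By the implicit function theorem, every placement near $\mathbf p$ also has a false exponent.

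A ninth link, between rim sensors 1 and 3, exposes $\mathbf q$. Its reading would require the length $(2\sin100^\circ)^x\approx2.725$, whereas its length in $\mathbf q$ is $2\sin140^\circ\approx1.286$.

## V. Conclusion

We have determined, in every dimension, the networks on at least $d+2$ sensors whose exact readings almost always identify both the path-loss exponent and the positions up to similarity. They are $K_{d+2}$ and the globally rigid graphs with at least two redundant links. For $d\ge2$ and a known number of sensors, discarding the labels of the readings removes only $K_{d+2}$ from this list. The same redundancy identifies an unknown positive power in every polynomial model with private factors. These results concern uniqueness, and they do not provide an efficient reconstruction algorithm for noisy data.

## References

[1] A. Amini, A. Karbasi, and F. Marvasti, "Low-rank matrix approximation using point-wise operators," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

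[2] J. Aspnes *et al.*, "A theory of network localization," *IEEE Trans. Mobile Comput.*, vol. 5, no. 12, 2006.

[3] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[4] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[5] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.

[6] S. J. Gortler, L. Theran, and D. P. Thurston, "Generic unlabeled global rigidity," *Forum Math. Sigma*, vol. 7, 2019; arXiv:1806.08688.

[7] G. Mao, B. D. O. Anderson, and B. Fidan, "Path loss exponent estimation for wireless sensor network localization," *Comput. Netw.*, vol. 51, pp. 2467–2483, 2007.

[8] I. J. Schoenberg, "On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space," *Ann. of Math.*, vol. 38, 1937.

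[9] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

[10] B. Zilber, "Exponential sums equations and the Schanuel conjecture," *J. London Math. Soc.*, vol. 65, 2002.

[11] M. Bays, J. Kirby, and A. J. Wilkie, "A Schanuel property for exponentially transcendental powers," *Bull. London Math. Soc.*, vol. 42, 2010.

[12] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989.

[13] A. Y. Alfakih, "Graph connectivity and universal rigidity of bar frameworks," *Discrete Appl. Math.*, vol. 217, 2017.

[14] R. Connelly, S. J. Gortler, and L. Theran, "Generically globally rigid graphs have generic universally rigid frameworks," *Combinatorica*, vol. 40, 2020; arXiv:1604.07475.

[15] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

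[16] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

[17] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.
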